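# Estimating the Value of the Best Misspecified Policy in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal value of a $d$-dimensional linear contextual bandit with known sub-Gaussian contexts can be estimated from about $\sqrt d$ rewards. We ask the same question about the best value achievable by a linear policy that sees only $d_1$ of the features. This value is the maximum of a non-convex function, and it determines whether a larger model is worth adopting. We first show that in general it is as hard to estimate as the policy is to learn: $\Omega(d_1)$ rewards are needed, even with two actions and one omitted feature. We then show that under an anti-concentration condition the sample complexity at any fixed small accuracy is $\widetilde\Theta(\sqrt{d_1})$, whatever the dimension of the true model. For softmax policies and networks of constant width, no such condition is needed. The upper bound rests on a structural result: there is a quasi-polynomial list of affine maps, fixed in advance, one of which sends the reward parameter to a nearly best policy in the class.

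## 1 Introduction

A system designer often prefers a policy that uses few features, since the others may be costly or sensitive. Before training such a policy, she would like to know how well the best one will do.

Lee, Kong, Pacchiano, Muthukumar and Brunskill [LKPMB23] showed that the unrestricted optimal value $V^*$ can be estimated long before a good policy can be learned. Their application to model selection involves nested classes of dimensions $d_1<d_2$, with best values $V_1^*$ and $V_2^*=V^*$. They do not estimate $V_1^*$. Instead they bound the gap $V_2^*-V_1^*$ by a quantity that measures how badly the small model fits the rewards.

A model can fit badly and still act well. Let $g\sim\mathcal N(0,1)$, give two actions the features $\pm\frac12(g,\operatorname{sgn}g)$, and let the reward be the second feature. The first feature supports an optimal policy, so the gap is zero, but the bound is a positive constant.

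This leads to our question: *can $V_1^*$ itself be estimated faster than a policy in the small class can be learned?*

Existing estimators use the fact that the optimal policy is greedy for the reward parameter $\theta$, so that $V^*$ is an explicit expectation. In a misspecified class, the best parameter has no formula in terms of $\theta$. It need not be the least-squares fit, and it can jump as $\theta$ varies. Maximizing empirical values over the class costs order $d_1$ samples.

### 1.1 Contributions

Our first result is a lower bound (Theorem 1). Known, well-conditioned, sub-Gaussian features do not suffice: omitting a single feature can raise the sample complexity to $\Omega(d_1)$.

Our main result is that the only obstacle is the discontinuity of the argmax. For Lipschitz policy classes with $p$ parameters, a nearly best parameter is always one of $\exp(\operatorname{polylog}p)$ fixed affine functions of $\theta$ (Theorem 2). This yields an estimator of the best value that uses $\widetilde{\mathcal O}(\sqrt p)$ rewards at fixed accuracy (Theorem 3).

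When near-ties between actions are rare, it follows that $V_1^*$ can be estimated from $\widetilde{\mathcal O}(\sqrt{d_1})$ rewards, with no dependence on $d_2$. The gap can be estimated from $\widetilde{\mathcal O}(\sqrt{d_2})$ rewards (Corollary 1).

### 1.2 Related Work

Sublinear estimation of $V^*$ is due to [KVB20] for Gaussian contexts and to [LKPMB23] for sub-Gaussian contexts. Both concern a class that realizes the rewards. We use the moment estimator of [LKPMB23] as a subroutine.

For misspecified models, $\sqrt d$ rates are known for the square loss, whose minimizer has a closed form [KV18, FKL19]. The results for classification and generalized linear models in [KV18, CLM24] assume a correctly specified model with Gaussian or independent-component covariates. Recent work [Mei26] studies optimal values for fixed action sets without contexts. We know of no earlier sublinear estimator of $V_1^*$ for general sub-Gaussian contexts.

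Our proofs adapt several ideas:

- Reweighting a distribution at a small entropy cost to remove correlations appears in [RT12, BKS17, Eld20], and with quantum entropy in [BH13].
- Lemma B.4 is a version, for arbitrary sub-Gaussian directions, of the central limit theorem for typical projections [Sud78, DF84]. Its hypothesis resembles the second-order correlation condition of [BCG20]. Its proof uses the differential equation method of [Tik80] and an information inequality in the style of [RZ16].
- Hypercontractivity is used for lower bounds in a similar way in [GKKRW07].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the trace norm. Mutual information is $I(\cdot\,;\cdot)$, and $\operatorname{sgn}0=0$. A random vector $\chi$ is *$\Omega$-sub-Gaussian* if $\|\langle\chi,v\rangle\|_{L^q}\le\Omega\sqrt q\,\|v\|$ for all $v$ and all $q\ge1$. It need not be centered.

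**Setting.** In each round the learner sees an independent context $X$, chooses $a\in[K]$ and observes $Y(a)$. There is a feature map $\phi_2(x,a)\in\mathbb R^{d_2}$ and an unknown $\theta$ with $\|\theta\|\le1$ such that
$$\mathbb E[Y(a)\mid X]=\langle\phi_2(X,a),\theta\rangle,\qquad \operatorname{var}(Y(a)\mid X)\le1 .$$
The noise distribution is unknown.

Let $\phi_1$ consist of the first $d_1$ coordinates of $\phi_2$. For $w\ne0$, the policy $\pi_w$ plays $\arg\max_a\langle\phi_1(x,a),w\rangle$, with ties going to the smallest index. The quantities of interest are
$$V_1^*=\sup_{w\neq0}\mathbb E\,Y(\pi_w(X)),\qquad V_2^*=\mathbb E\max_a\langle\phi_2(X,a),\theta\rangle .$$

**Assumption 1.** The joint law of the features is known. Each $\phi_2(X,a)$ is 1-sub-Gaussian, and $\Sigma:=\frac1K\sum_a\mathbb E\,\phi_2(X,a)\phi_2(X,a)^\top\succeq\rho I$ for a constant $\rho>0$.

The dependence among coordinates, and among actions, is arbitrary.

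## 3 Information-Theoretic Results

### 3.1 Hardness Results

Order $\sqrt{d_1}$ rewards are needed even without misspecification. With two actions and features $\pm g$, where $g\sim\mathcal N(0,I_{d_1})$, we have $V_1^*=\sqrt{2/\pi}\,\|\theta\|$. Distinguishing $\theta=0$ from $\|\theta\|^2=0.99$ with unknown noise variance takes $\Omega(\sqrt{d_1})$ samples [KV18, Proposition 2].

Misspecification can make the problem much harder.

**Theorem 1.** *Consider instances with $K=2$, $d_2=d_1+1$, centered features and $\mathcal N(0,1)$ noise that satisfy Assumption 1 with $\rho=1/4$. Any algorithm, adaptive or not, that estimates $V_1^*$ within $0.01$ with probability at least $2/3$ on all of them uses $\Omega(d_1)$ rewards. The same holds for $V_2^*-V_1^*$.*

Up to logarithms, this matches the cost of evaluating every policy in the class by importance weighting. The construction uses contexts whose visible features are tiny. An argmax policy responds to them fully, but sub-Gaussianity does not constrain them.

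### 3.2 An Estimator Based on Affine Maps

We first treat policies that depend continuously on their scores.

**Definition 1.** A *Lipschitz policy class* consists of two objects:

1. a matrix $\Psi(X)\in\mathbb R^{m\times p}$ with 1-sub-Gaussian rows, whose joint law with the features is known;
2. a map $\pi$ from $\mathbb R^m$ to distributions on $[K]$ with $\|\pi(z)-\pi(z')\|_1\le\Lambda\|z-z'\|_1$, where $\Lambda\ge1$.

Its value function and best value are
$$J(\theta,w)=\mathbb E\sum_{a}\langle\phi_2(X,a),\theta\rangle\,\pi_a(\Psi(X)w),\qquad V(\theta)=\max_{\|w\|=1}J(\theta,w).$$

Appending a zero column to $\Psi$ turns the constraint $\|w\|=1$ into $\|w\|\le1$.

Fix $\epsilon\in(0,1]$. We write $\mathrm{poly}$ for a quantity of the form $(2\Lambda/\epsilon)^C$, where $C$ depends only on $K,m,\rho$ and may change between occurrences.

**Theorem 2.** *Under Assumption 1, every Lipschitz policy class admits affine maps $w_1,\dots,w_M:\mathbb R^{d_2}\to\mathbb R^p$ with*
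$$\log M\le e^{\mathrm{poly}}\log^{13}(2p)$$
*such that, for every $\|\theta\|\le1$, some $j$ has $w_j(\theta)\neq0$ and*
$$J\big(\theta,\;w_j(\theta)/\|w_j(\theta)\|\big)\ge V(\theta)-11\epsilon .$$

A list of constant maps would in general need $e^{\Omega(p)}$ entries.

With few samples the learner cannot compute the vectors $w_j(\theta)$. It can still estimate their values, because each value is an explicit expectation involving linear functions of $\theta$.

> **Algorithm 1: Affine-List Estimator**
>
> **Input:** accuracy $\epsilon$, failure probability $\delta$, sample size $n$. Set $\epsilon_1=\epsilon/(8Km\Lambda)$.
>
> 1. From the context law, compute the projection $P_U$ of Lemma B.1, the polynomial $T\approx J$ of Lemma B.2, and the maps $w_j$ of Theorem 2.
> 2. Play $n$ uniformly random actions and set $\xi_i=P_U\Sigma^{-1}\phi_2(x_i,a_i)y_i$. Split the data into $\Theta(\log(2M/\delta))$ equal batches.
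> 3. For each $j$ and each batch, form the unbiased U-statistics (Lemma D.2) for the polynomials $T(\theta,w_j(\theta))$ and $\|w_j(\theta)\|^2$ at $\mathbb E\xi_i$. Let $\hat J_j$ and $\hat N_j$ be their medians over the batches.
> 4. **Return** $\hat V=\max\{\hat J_j:\ |\hat N_j-1|\le3\epsilon_1\}$, or $0$ if the set is empty.

**Theorem 3.** *Under Assumption 1, for every Lipschitz policy class, Algorithm 1 with*
$$n=e^{\mathrm{poly}}\,\sqrt p\,\big(\log^{13}(2p)+\log(1/\delta)\big)$$
*satisfies $|\hat V-V(\theta)|\le10\epsilon$ with probability at least $1-\delta$.*

### 3.3 Applications

**Softmax policies and small networks.** Let a policy apply a softmax to the scores $\sum_{i\le h}\beta_i\max\{0,\langle\phi_1(x,a),w^{(i)}\rangle\}$, where the $\beta_i$ are fixed and $\sum_i\|w^{(i)}\|^2\le1$. This is a Lipschitz class with $m=hK$ and $p=hd_1+1$. For fixed $h,K,\beta$ and $\epsilon$, the global maximum of its value can therefore be estimated from $\widetilde{\mathcal O}(\sqrt{d_1})$ rewards. The same holds for linear scores.

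**Model selection.** For the argmax class we exclude the near-ties behind Theorem 1.

**Assumption 2.** There are $L,\alpha>0$ such that, for all unit $w$, all $a\ne a'$ and all $t>0$,
$$\Pr\big(|\langle\phi_1(X,a)-\phi_1(X,a'),w\rangle|\le t\big)\le Lt^\alpha .$$

This holds, for example, when the feature differences are log-concave with covariance bounded below. It says nothing about the omitted features.

**Corollary 1.** *Under Assumptions 1 and 2, there is $C=C(K,\rho,L,\alpha)$ such that $V_1^*$ can be estimated within $\epsilon$, with probability at least $1-\delta$, from*
$$\exp\big((2/\epsilon)^C\big)\,\sqrt{d_1}\,\big(\log^{13}(2d_1)+\log(1/\delta)\big)$$
*rewards. The same bound with $d_2$ in place of $d_1$ holds for $V_2^*-V_1^*$.*

## 4 Discussion

At fixed small accuracy and fixed $K$, the best value in a misspecified linear class has sample complexity $\widetilde\Theta(d_1)$ in general and $\widetilde\Theta(\sqrt{d_1})$ under anti-concentration.

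The upper bound is information-theoretic. It uses the whole context law, the list is not constructed efficiently, and the cost is exponential in a power of $1/\epsilon$. We do not know the optimal dependence on $\epsilon$ or $K$, or whether the logarithmic factors are needed.

## A Proofs of Results in Section 3.1

*Proof of Theorem 1.* Let $k=\lfloor d_1/C_0\rfloor$ for a large absolute constant $C_0$, and let $N=d_1-k$. All limits are as $d_1\to\infty$.

**The instance.** Draw independent vectors $a_i,a_i'\sim\mathcal N(0,I_k)$ for $i\in[N]$, and reveal the collection $A$ to the learner. Set $\phi_2(x,1)=x=-\phi_2(x,2)$. The context is of one of two kinds, each with probability $1/2$:

- $x=(g,0)$ with $g\sim\mathcal N(0,I_{d_1})$;
- $x=\pm\big(b/(d_1\|b\|),\,-\sigma\sigma'\big)$ with $b=(e_i,\ \sigma a_i+\sigma'a_i')$, where the index $i$, the signs $\sigma,\sigma'$ and the overall sign are uniform and independent.

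The law is symmetric and $\Sigma=\frac12I+o(1)$. Contexts of the second kind have norm at most $\sqrt2$. Hence Assumption 1 holds.

For $s\in\{\pm1\}^N$ let $\theta=\big(s/(2\sqrt N),\,0_k,\,4/5\big)$. Then $V_2^*$ does not depend on $s$, so it suffices to treat $V_1^*$.

Write $w=(u,v)\in\mathbb R^N\times\mathbb R^k$, $t_i=\langle a_i,v\rangle$ and $t_i'=\langle a_i',v\rangle$. Ties contribute zero by symmetry, so the value of $\pi_w$ is
$$c_0\,\frac{\langle s,u\rangle}{\sqrt N\,\|w\|}+\frac1{5N}\sum_{i}\triangle(u_i,t_i,t_i')+\mathcal O(1/d_1),$$
where $c_0=\frac14\sqrt{2/\pi}\in(0.199,0.2)$ and
$$\triangle(u,t,t')=-\tfrac12\sum_{\sigma,\sigma'}\sigma\sigma'\operatorname{sgn}(u+\sigma t+\sigma't').$$
The function $\triangle$ is odd in each argument. For positive arguments it equals
$$\tfrac12\big[\operatorname{sgn}(u+t-t')+\operatorname{sgn}(u-t+t')+\operatorname{sgn}(-u+t+t')-1\big].$$
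At most one of these three signs is non-positive. So this expression lies in $[0,1]$, and it equals $1$ when $u,t,t'$ are the sides of a non-degenerate triangle.

**Two priors.** Under $H_1$, draw $v$ uniformly from the unit sphere and set $s_i=\operatorname{sgn}(t_it_i')$. The choice $u_i=s_i(t_i^2+t_i'^2)^{1/2}$ makes every $\triangle$ equal to $1$. By the law of large numbers, $\langle s,u\rangle/(\sqrt N\|w\|)\to\sqrt\pi/2>0.88$. Thus $V_1^*\ge0.2+0.88c_0$ with probability $1-o(1)$.

Under $H_0$, let $s$ be uniform and independent of $A$. As $v$ varies, the $2N$ linear forms $t_i,t_i'$ have at most $(4eN/k)^k$ sign patterns. Take $C_0$ large. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every $v$ has $s_i=\operatorname{sgn}(t_it_i')$ for at most $0.51N$ indices.

On this event, fix any $w$ and let $q$ be the fraction of indices with $\triangle\le0$. At the other indices $\operatorname{sgn}u_i=\operatorname{sgn}(t_it_i')$. Hence $s_iu_i>0$ for at most $(0.51+q)N$ indices, and
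$$\frac{\langle s,u\rangle}{\sqrt N\|w\|}\le\sqrt{0.51+q}\le0.72+q .$$
The value of $\pi_w$ is then at most $c_0(0.72+q)+0.2(1-q)+o(1)\le0.2+0.72c_0+o(1)$.

The two values of $V_1^*$ differ by more than $0.03$. A successful estimator therefore forces the laws of the data, including $A$, to have total variation distance at least $1/3-o(1)$.

**Indistinguishability.** Let $n\le k/10^4$. The two actions give the same observation up to sign, so adaptivity is irrelevant.

On contexts of the second kind, $s$ shifts the mean reward by at most $1/d_1$. Deleting this shift changes the data law by $o(1)$ in total variation. Those rounds can then be simulated from $A$. It remains to compare the laws of $(A,Z)$, where $Z=(g_l,y_l)_{l\le n}$ consists of $n$ rounds of the first kind.

The vector $s$ is uniform under both priors, so $Z$ has the same law under both. Let $f(s)=p(Z\mid s)/p(Z)$, which has mean $1$ over uniform $s$. The noise density is at most $(2\pi)^{-1/2}$, and $\mathbb Ey_l^2=5/4$. The Gaussian bound on differential entropy gives
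$$\mathbb E\log\|f\|_\infty\le\tfrac n2\log(5e/4)\le n .$$
So $\|f\|_\infty\le e^{20n}$ with probability at least $0.95$.

Given $Z$, the likelihood ratio of $A$ is $\mathbb E_vf(s(v,A))$. For fixed $v,v'$, the pairs $(s_i(v,A),s_i(v',A))$ are independent pairs of uniform signs with correlation
$$r=\big(\tfrac2\pi\arcsin\langle v,v'\rangle\big)^2\in[0,\langle v,v'\rangle^2].$$
For such pairs, the Bonami–Beckner inequality states that $\mathbb Ef(s)f(s')\le\|f\|_{L^{1+r}}^2$. Since $\mathbb Ef=1$, this is at most $\|f\|_\infty^{2r}$. On the event above, the second moment of the likelihood ratio is therefore at most
$$\mathbb E\,e^{40n\langle v,v'\rangle^2}\le(1-80n/k)^{-1/2}\le1.005 .$$
Here we used that the even moments of $\sqrt k\langle v,v'\rangle$ are at most those of $\mathcal N(0,1)$.

The total variation distance is at most $0.05+\frac12\sqrt{0.005}+o(1)$, a contradiction. ∎

## B Proofs of Results in Section 3.2

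### B.1 Proof Mechanism

Draw $\theta$ from any prior and let $w$ be its best policy parameter. After a reweighting of polylogarithmic entropy cost, every quadratic form in $(\theta,w)$ is concentrated (Lemma B.3). Such a vector looks Gaussian along any sub-Gaussian direction (Lemma B.4). So $\mathbb EJ(\theta,w)$ depends, approximately, only on the mean and covariance of $(\theta,w)$.

We may then replace $w$ by its linear regression on $\theta$ plus an independent copy of the residual. Fixing the residual gives one affine map that serves a noticeable fraction of the prior. A greedy covering completes the list.

Write $\phi_a=\phi_2(X,a)$. The Cauchy–Schwarz inequality gives, for $\|\theta'\|\le1$,
$$|J(\theta,w)-J(\theta',w')|\le K\|\theta-\theta'\|+2Km\Lambda\|w-w'\|.\tag{1}$$

### B.2 Two Reductions

**Lemma B.1.** *There is a subspace $U$ of dimension $d\le\mathrm{poly}\cdot p$ such that $|J(\theta,w)-J(P_U\theta,w)|\le\epsilon$ whenever $\|\theta\|\le1=\|w\|$.*

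*Proof.* Let $\sigma=\epsilon/(3Km\Lambda)$ and $O=\Psi+\sigma G$, where $G$ has independent standard normal entries. Put $\bar\phi_a=\mathbb E[\phi_a\mid O]$.

By data processing and Lemma D.1, $I(\phi_a;O)\le mp/\sigma^2$, and the matrix $\sum_a\mathbb E\bar\phi_a\bar\phi_a^\top$ has trace at most $11K(1+mp/\sigma^2)$. Let $U$ be spanned by its eigenvectors with eigenvalue above $\sigma^2$. For $\theta\perp U$ with $\|\theta\|\le1$,
$$|J(\theta,w)|\le\Big|\mathbb E\sum_a\langle\bar\phi_a,\theta\rangle\pi_a(Ow)\Big|+2Km\Lambda\sigma\le K\sigma+2Km\Lambda\sigma\le\epsilon .$$
The claim follows because $J$ is linear in $\theta$. ∎

From now on we replace $\theta$ and $\phi_a$ by their projections and identify $U$ with $\mathbb R^d$. We write $x=(\theta,w)\in\mathbb R^D$, where $D=d+p$.

**Lemma B.2.** *There are $W,\Omega\in[1,\mathrm{poly}]$ and a real function*
$$F(x)=\sum_kc_k\,\mathbb Ee^{i\langle\chi_k,x\rangle},\qquad\sum_k|c_k|\le W,$$
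*with each $\chi_k$ being $\Omega$-sub-Gaussian, such that $|F-J|\le\epsilon$ on $\{\|x\|\le2\}$. On the same set, a Taylor polynomial $T$ of $F$ of degree at most $\mathrm{poly}$ satisfies $|T-F|\le\epsilon$.*

*Proof.* We have $J(x)=\mathbb Ef(Bx)$, where $f(z,u)=\langle z,\pi(u)\rangle$ and $B$ has $r=K+m$ rows, each 1-sub-Gaussian.

Let $R=48r/\epsilon$. Multiply $f$ by a Lipschitz cutoff that equals $1$ on $[-R,R]^r$ and vanishes outside $(-2R,2R)^r$, and extend the product $4R$-periodically. The result is bounded by $2R$ and is $\mathrm{poly}$-Lipschitz.

Its Fejér mean $\tilde f$ of order $\mathrm{poly}$ is uniformly within $\epsilon/2$ of it, and is also bounded by $2R$. It has at most $\mathrm{poly}$ coefficients, each of size at most $2R$, and frequencies $\omega_k$ with $\|\omega_k\|_1\le\mathrm{poly}$. Set $F(x)=\mathbb E\tilde f(Bx)$ and $\chi_k=B^\top\omega_k$.

When $\|Bx\|_\infty>R$ we have $|f-\tilde f|(Bx)\le3\|Bx\|_\infty^2/R$. This has expectation at most $24r/R=\epsilon/2$, which proves the first claim.

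Truncating the exponential series before degree $\ell$ costs at most $W(2\Omega\sqrt\ell)^\ell/\ell!\le W(2e\Omega/\sqrt\ell)^\ell$. This is at most $\epsilon$ for $\ell=\mathrm{poly}$. ∎

Recall that $\epsilon_1=\epsilon/(8Km\Lambda)$. By (1) and Lemma B.2, for $\|\theta\|\le1$,
$$\big|\|w\|^2-1\big|\le4\epsilon_1\quad\Longrightarrow\quad F(\theta,w)\le J(\theta,w/\|w\|)+2\epsilon\le V(\theta)+2\epsilon.\tag{2}$$

### B.3 Thin Random Vectors

Call a centered, finitely supported random vector $y$ *$\eta$-thin* if $\operatorname{cov}(y)\preceq\eta I$ and
$$\operatorname{var}(y^\top Ay)\le\eta\,\mathbb E\|Ay\|^2\quad\text{for all symmetric }A .$$
We use two closure properties.

- If $y$ is $\eta$-thin, then $By$ is $\|B\|^2\eta$-thin. This is immediate from the definition.
- If $y,y'$ are independent and $\eta$-thin, then $(y,y')$ is $2\eta$-thin. Indeed, the three terms of $y^\top A_1y+2y^\top By'+y'^\top A_2y'$ are uncorrelated, and the middle one has variance at most $2\eta(\mathbb E\|By'\|^2+\mathbb E\|B^\top y\|^2)$.

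**Lemma B.3.** *Let $\nu$ be a finitely supported law on $\{x\in\mathbb R^D:\|x\|^2\le2\}$, and let $\eta>0$. There is a law $\mu$ with $\mathrm{KL}(\mu\|\nu)\le9\log(D+2)/\eta$ under which $x-\mathbb Ex$ is $\eta$-thin.*

*Proof.* Lift $x$ to the unit vector $\bar x=(x,1,\sqrt{2-\|x\|^2})/\sqrt3$, and let $\varrho_\mu=\mathbb E_\mu\bar x\bar x^\top$. Choose $\mu$ on the support of $\nu$ to minimize
$$-\operatorname{tr}(\varrho_\mu\log\varrho_\mu)+\tfrac\eta9\,\mathrm{KL}(\mu\|\nu).$$
The first term lies in $[0,\log(D+2)]$, so comparison with $\nu$ gives the bound on the divergence.

Let $h=\bar x^\top A\bar x-\mathbb E_\mu\bar x^\top A\bar x$, and perturb $\mu$ to $(1+th)\mu$. Then $\varrho_\mu$ moves by $t\Delta$, where $\Delta=\mathbb E_\mu[h\bar x\bar x^\top]$ is supported on the range of $\varrho_\mu$.

Work in an eigenbasis of that range, with eigenvalues $r_i>0$. The second derivative of the objective at $t=0$ is nonnegative, and the logarithmic mean is at most the arithmetic mean. Hence
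$$\frac\eta9\,\mathbb Eh^2\ \ge\ \sum_{i,j}\Delta_{ij}^2\,\frac{\log r_i-\log r_j}{r_i-r_j}\ \ge\ \sum_{i,j}\frac{2\Delta_{ij}^2}{r_i+r_j},$$
where the quotient is read as $1/r_i$ when $r_i=r_j$. By Cauchy–Schwarz,
$$(\mathbb Eh^2)^2=\langle A,\Delta\rangle^2\le\frac\eta9\,\mathbb Eh^2\sum_{i,j}A_{ij}^2\,\frac{r_i+r_j}2\le\frac\eta9\,\mathbb Eh^2\cdot\mathbb E\|A\bar x\|^2 .$$
So $\operatorname{var}(\bar x^\top A\bar x)\le\frac\eta9\mathbb E\|A\bar x\|^2$.

Now $x-\mathbb Ex=B\bar x$ with $\|B\|\le3$, which gives the bound on quadratic forms. Also $\langle v,x\rangle=\bar x^\top A\bar x$ for some $A$ with $\|A\|=\frac32\|v\|$, which gives the bound on the covariance. ∎

### B.4 A Central Limit Theorem Along Sub-Gaussian Directions

**Lemma B.4.** *Let $y\in\mathbb R^D$ be $\eta$-thin with covariance $S$, where $\eta\le1\le\tau$ and $\operatorname{tr}S\le\tau$. Let $\varphi(v)=\mathbb Ee^{i\langle v,y\rangle}$, and let $\chi$ be 1-sub-Gaussian. For an absolute constant $C$ and all $s\ge1$,*
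$$\mathbb E\big|\varphi(\chi)-e^{-\chi^\top S\chi/2}\big|\le C\tau^{3/2}\Big(\frac1s+e^{s^2}\eta^{1/4}\log^3(2D)\Big).$$

*Proof.* Define $\mathcal R(v)=\nabla\varphi(v)+\varphi(v)Sv$, which would vanish if $y$ were Gaussian. We show that $\mathcal R(v)$ can be recovered from a very noisy copy of $v$. Such a copy carries too little information to correlate with $\chi$. Inner products below are bilinear.

**Step 1: splitting by scale.** Let $N=\lceil\log_2(2D)\rceil$ and $\lambda_j=2^{1-j}\eta$. For $j\in[N]$, let $P_j$ project onto the eigenspaces of $S$ with eigenvalue in $(\lambda_j/2,\lambda_j]$. The remaining eigenvalues sum to at most $\eta/2$. Replacing $\chi$ by $\sum_jP_j\chi$ therefore changes the left side by at most $2\sqrt\eta$, and we make this replacement.

Join $0$ to $\chi$ by the segments $v_{j,t}=\sum_{l<j}P_l\chi+tP_j\chi$, for $t\in[0,1]$. The gradient of $e^{v^\top Sv/2}\varphi(v)$ is $e^{v^\top Sv/2}\mathcal R(v)$, and $v^\top Sv$ is nondecreasing along the path. Hence
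$$\big|\varphi(\chi)-e^{-\chi^\top S\chi/2}\big|\le\sum_{j=1}^N\int_0^1\big|\langle\chi,P_j\mathcal R(v_{j,t})\rangle\big|\,dt.\tag{3}$$

Let $b_j=\frac1N+\sum_{\sigma>\lambda_j/2}\sqrt{\lambda_j\sigma}$, where $\sigma$ runs over the eigenvalues of $S$ with multiplicity. Summing a geometric series for each $\sigma$ gives $\sum_jb_j\le6\tau$.

Fix $j$ and $t$, and write $P,\lambda,b,v$ for $P_j,\lambda_j,b_j,v_{j,t}$.

**Step 2: the noise.** Let $\zeta\sim\mathcal N(0,\Gamma)$ be independent of everything else, where $\Gamma$ has the eigenvectors of $S$. On an eigenvector with $\sigma>\lambda/2$, its eigenvalue is
$$\min(\beta_\sigma,\beta_\sigma^2),\qquad\beta_\sigma=\frac{s^2}{b}\sqrt{\lambda/\sigma}.$$
On the other eigenvectors it is $0$. With $\gamma=2s^4N^2$, we have
$$\kappa:=\operatorname{tr}(\Gamma S)\le s^2,\qquad\|\Gamma\|\le\gamma,\qquad\|\Gamma S\|\le\gamma\lambda .$$
The vector $v$ lies in the range of $\Gamma$, so Lemma D.1 gives
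$$I(\chi;v+\zeta)\le\frac12\sum_{\sigma>\lambda/2}\log\Big(1+\frac2{\min(\beta_\sigma,\beta_\sigma^2)}\Big)\le\sum_{\sigma>\lambda/2}\frac2{\beta_\sigma}\le\frac{2b^2}{s^2\lambda}.\tag{4}$$

**Step 3: recovery.** We claim that, for every fixed $v$,
$$P\nabla\varphi(v+\zeta)=e^{-\kappa/2}\big(P\nabla\varphi(v)-\varphi(v)PS\zeta\big)+\mathcal E,\qquad\mathbb E_\zeta\|\mathcal E\|^2\le16\gamma^2\tau^{3/2}\sqrt\eta\,\lambda.\tag{5}$$

Put $h(y)=e^{i\langle v,y\rangle-y^\top\Gamma y/2}$ and $h_0(y)=e^{i\langle v,y\rangle-\kappa/2}$. By thinness, $\mathbb E|h-h_0|^2\le\operatorname{var}(y^\top\Gamma y)\le\eta\gamma\kappa$. Define $r(y)$ by
$$e^{i\langle v+\zeta,y\rangle}=h(y)\big(1+i\langle\zeta,y\rangle+r(y)\big).$$
A Gaussian integral gives $\mathbb E_\zeta\,r(y)\overline{r(y')}=e^q-1-q$, where $q=y^\top\Gamma y'$. With expectations over $y$,
$$\mathcal E=i\,\mathbb E[(h-h_0)Py]-\mathbb E[h-h_0]\,PS\zeta-P\,\mathbb E[h(yy^\top-S)]\,\zeta+i\,\mathbb E[hr\,Py].$$
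We bound the mean squares of the four terms.

1. Since $\operatorname{cov}(Py)\preceq\lambda I$, the first is at most $\eta\gamma\kappa\lambda$.

2. Since $\mathbb E\|PS\zeta\|^2\le\lambda\kappa$, the second is at most $\eta\gamma\kappa^2\lambda$.

3. The third equals $\|P\,\mathbb E[h(yy^\top-S)]\Gamma^{1/2}\|_F^2$. For real $B$ with $\|B\|_F=1$, let $A$ be the symmetric part of $PB\Gamma^{1/2}$. Then $\|AS^{1/2}\|_F\le\sqrt{\gamma\lambda}$, so $\operatorname{var}(y^\top Ay)\le\eta\gamma\lambda$. Apply Cauchy–Schwarz to the real and imaginary parts of $h$ and take the supremum over $B$. The term is at most $\eta\gamma\lambda\,\mathbb E|h|^2\le\eta\gamma\lambda$.

4. Let $y'$ be an independent copy of $y$. Since $|h(y)h(y')|e^{|q|}\le1$, the fourth is at most $\frac12\mathbb E\big[|\langle Py,y'\rangle|\,q^2\big]$. Thinness with $A=uu^\top$ and with $A=I$ gives
$$\mathbb E\langle u,y\rangle^4\le2\eta\|u\|^2\,u^\top Su,\qquad\mathbb E\|y\|^4\le2\tau^2 .$$
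Taking $u=\Gamma y'$ yields $\mathbb Eq^4\le4\eta\gamma^4\lambda\tau^2$. Also $\mathbb E\langle Py,y'\rangle^2\le\lambda\tau$. By Cauchy–Schwarz, the term is at most $\gamma^2\tau^{3/2}\sqrt\eta\,\lambda$.

Since $\kappa,\kappa^2\le\gamma$, this proves (5). Rearranging it,
$$P\mathcal R(v)=e^{\kappa/2}P\nabla\varphi(v+\zeta)+\varphi(v)PS(v+\zeta)-e^{\kappa/2}\mathcal E .$$

**Step 4: using sub-Gaussianity.** Now let $v=v_{j,t}$ be random. Round $\varphi(v)$ to a point $\hat\varphi$ in a $\sqrt\eta$-net of the unit disc with at most $9/\eta$ points. Choose $\iota=\iota(\chi)\in\{\pm1,\pm i\}$ so that
$$|\langle\chi,P\mathcal R(v)\rangle|\le2\operatorname{Re}\big(\iota\langle\chi,P\mathcal R(v)\rangle\big).$$

Let $O=(v+\zeta,\hat\varphi,\iota)$ and $\bar\chi=\mathbb E[\chi\mid O]$. By (4), Lemma D.1 and $\lambda\le\eta$,
$$\lambda\,\mathbb E\|\bar\chi\|^2\le11\big(2b^2/s^2+\lambda+\lambda\log(36/\eta)\big)\le C\big(b^2/s^2+\sqrt\eta\big).$$

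The vector $\hat{\mathcal R}=e^{\kappa/2}P\nabla\varphi(v+\zeta)+\hat\varphi PS(v+\zeta)$ is a function of $O$. By Step 3 and the bound $\mathbb E\|PS(v+\zeta)\|^2\le\lamb(2\tau+\kappa)$,
$$\|P\mathcal R(v)-\hat{\mathcal R}\|_{L^2}\le Ce^{s^2/2}\gamma\tau\eta^{1/4}\sqrt\lambda .$$
Since $\iota\hat{\mathcal R}$ is a function of $O$,
$$\mathbb E\,\iota\langle\chi,P\mathcal R(v)\rangle=\mathbb E\,\iota\langle\bar\chi,P\mathcal R(v)\rangle+\mathbb E\,\iota\langle P(\chi-\bar\chi),\,P\mathcal R(v)-\hat{\mathcal R}\rangle .$$

From the definition of $\mathcal R$, we have $\|P\mathcal R(v)\|_{L^2}\le\sqrt\lambda+\sqrt{2\lambda\tau}$. Since $P$ has rank at most $2\tau/\lambda$, we have $\mathbb E\|P(\chi-\bar\chi)\|^2\le4\tau/\lambda$. Cauchy–Schwarz on each term now gives
$$\mathbb E|\langle\chi,P\mathcal R(v)\rangle|\le C\sqrt\tau\,\frac bs+C\tau^{3/2}e^{s^2/2}s^4N^2\eta^{1/4}.$$
Summing over $j$ in (3) proves the lemma. ∎

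### B.5 Proof of Theorem 2

Let $\epsilon_2=1/\mathrm{poly}$ be small enough that
$$W(2+8\Omega^2)\epsilon_2+(K+2+W)\frac{5\epsilon_2}{\epsilon_1}\le\epsilon\qquad\text{and}\qquad\frac{5\epsilon_2}{\epsilon_1}\le\frac14.\tag{6}$$
Let $\Theta$ be any nonempty finite subset of the unit ball of $\mathbb R^d$. Let $\nu$ be the law of $x=(\theta,w(\theta))$, where $\theta$ is uniform on $\Theta$ and $w(\theta)$ attains $V(\theta)$. Let $\mu$ be given by Lemma B.3, with $\eta$ chosen in Step 2. Expectations below are under $\mu$, and a subscript $0$ denotes centering.

**Step 1: regression with a bounded matrix.** The function $\ell(R)=\min_{\|H\|\le R}\mathbb E\|w_0-H\theta_0\|^2$ is nonincreasing with values in $[0,1]$. So some power of two $R\in[1,2^{\lceil\epsilon_2^{-2}\rceil}]$ has $\ell(R)-\ell(2R)\le\epsilon_2^2$.

Let $H$ attain $\ell(R)$, and let $r=w_0-H\theta_0$. Then $\mathbb E\|r\|^2\le1$ and $\mathbb E\|H\theta_0\|^2\le4$.

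For $B\in\{I,H\}$ and any $Q$ of matching shape with $\|Q\|\le1$, the matrix $H+\frac{\epsilon_2}2QB$ has norm at most $2R$. Comparing its loss with $\ell(2R)$ gives
$$-\epsilon_2\,\mathbb E\langle r,QB\theta_0\rangle+\epsilon_2^2\ge-\epsilon_2^2 .$$
Taking the supremum over $Q$,
$$\|\mathbb E\,r\theta_0^\top\|_*\le2\epsilon_2,\qquad\|\mathbb E\,r(H\theta_0)^\top\|_*\le2\epsilon_2.\tag{7}$$

**Step 2: resampling the residual.** Let $(\tilde\theta,\tilde w)$ be an independent draw from $\mu$, and define
$$c=\tilde w-H\tilde\theta,\qquad w'=c+H\theta,\qquad x'=(\theta,w').$$
Then $x$ and $x'$ have the same mean. Their covariances $S,S'$ have trace at most $6$, and $\|S-S'\|_*\le8\epsilon_2$ by (7).

The vector $x_0'$ is the image of $(x_0,\tilde x_0)$ under a matrix of norm at most $2R$. So both $x_0$ and $x_0'$ are $\eta'$-thin, where $\eta'=8R^2\eta$.

Apply Lemma B.4 to $\Omega x_0$ and to $\Omega x_0'$, with direction $\chi_k/\Omega$, thinness $\Omega^2\eta'$ and $\tau=6\Omega^2$. Choose first $s=\mathrm{poly}$ and then
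$$\eta^{-1}=e^{\mathrm{poly}}\log^{12}(2p)$$
so that, for every admissible $R$, the lemma's bound is at most $\epsilon_2$ and $18\Omega^2\eta'\le\epsilon_2^2$.

Since $\frac12\mathbb E|\chi_k^\top(S-S')\chi_k|\le\Omega^2\|S-S'\|_*$, summing over the terms of $F$ gives
$$|\mathbb EF(x)-\mathbb EF(x')|\le W(2+8\Omega^2)\epsilon_2.\tag{8}$$

By (7), $|\mathbb E\|w'\|^2-1|\le4\epsilon_2$. By thinness,
$$\operatorname{var}\|w'\|^2\le2\operatorname{var}\|w_0'\|^2+8\operatorname{var}\langle\mathbb Ew,w_0'\rangle\le18\eta'\le\epsilon_2^2 .$$
So the event $\mathcal B=\{|\|w'\|^2-1|>\epsilon_1\}$ has probability at most $5\epsilon_2/\epsilon_1$.

**Step 3: one good map.** Let $Z=V(\theta)+2\epsilon-F(x')$. Always $|Z|\le K+2+W$, and $Z\ge0$ off $\mathcal B$ by (2). Also $V(\theta)=J(x)\le F(x)+\epsilon$. Together with (6) and (8), these facts give $\mathbb E[Z\mathbf 1_{\mathcal B^c}]\le4\epsilon$.

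By Markov's inequality, with probability at least $1/4$,
$$\big|\|c+H\theta\|^2-1\big|\le\epsilon_1\qquad\text{and}\qquad F(\theta,c+H\theta)\ge V(\theta)-6\epsilon.\tag{9}$$

Since $c$ is independent of $\theta$, we can fix $c$, with $\|c\|\le1+R$, so that the set $G$ of $\theta$ satisfying (9) has $\mu(G)\ge1/4$. Data processing gives $\mathrm{KL}(\mu\|\nu)\ge\mu(G)\log(1/\nu(G))-\log2$. So $G$ contains a fraction at least $\exp(-e^{\mathrm{poly}}\log^{13}(2p))$ of $\Theta$.

**Step 4: covering.** Start with a net of the unit ball of mesh $e^{-\mathrm{poly}}$ and size at most $e^{d\cdot\mathrm{poly}}$. Repeatedly apply Steps 1–3 to the points not yet served. The process ends after $M$ rounds, where $\log M\le e^{\mathrm{poly}}\log^{13}(2p)$. It produces maps $w_j(\theta)=c_j+H_j\theta$ with $\|c_j\|,\|H_j\|\le e^{\mathrm{poly}}$, a bound that does not depend on the mesh.

The function $F$ is $W\Omega$-Lipschitz and $V$ is $K$-Lipschitz. So, for a fine enough mesh, every $\theta$ in the ball has an index $j$ with
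$$\big|\|w_j(\theta)\|^2-1\big|\le2\epsilon_1\qquad\text{and}\qquad F(\theta,w_j(\theta))\ge V(\theta)-7\epsilon.\tag{10}$$
By (2), the normalized vector has value at least $V(\theta)-9\epsilon$. Composing the maps with $P_U$ and returning to the original parameter loses another $2\epsilon$, by Lemma B.1. ∎

### B.6 Proof of Theorem 3

The vectors $\xi_i$ are independent, and their mean is the projected parameter $\theta$. Sub-Gaussianity and Cauchy–Schwarz give $\mathbb E\xi_i\xi_i^\top\preceq18\rho^{-2}I$. So the vectors $(\xi_i,1)$ have mean $\bar\theta=(\theta,1)$ and second moment at most $(18\rho^{-2}+1)I$.

The vector $(\theta,w_j(\theta))$ is the image of $\bar\theta$ under a matrix of norm at most $e^{\mathrm{poly}}$. Hence $T(\theta,w_j(\theta))$ is a linear combination, with total absolute weight at most $eW$, of moments $\mathbb E\langle\chi,\bar\theta\rangle^k$. Here $k\le\mathrm{poly}$, and each $\chi$ is $e^{\mathrm{poly}}$-sub-Gaussian with known law. The quantity $\|w_j(\theta)\|^2=\mathbb E\langle g,w_j(\theta)\rangle^2$, with $g$ standard Gaussian, is also such a moment.

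By Lemma D.2 and Chebyshev's inequality, a batch of size $e^{\mathrm{poly}}\sqrt p$ estimates any one of these $2M$ polynomials within $\epsilon_1$ with probability at least $3/4$. By Hoeffding's inequality and a union bound, all $2M$ medians are within $\epsilon_1$ with probability at least $1-\delta$.

On this event, every index retained by the algorithm satisfies the hypothesis of (2), so $\hat V\le V(\theta)+4\epsilon$. The index in (10) is retained, so $\hat V\ge V(\theta)-9\epsilon$. The projection adds at most $\epsilon$. ∎

## C Proofs of Results in Section 3.3

*Proof of Corollary 1.* Let $\Psi$ have rows $\phi_1(X,a)$, and let $\pi_a(z)\propto e^{\Lambda z_a}$. This is a Lipschitz class with $m=K$ and $p=d_1$.

Fix a unit vector $w$. Outside an event of probability at most $K^2Lt^\alpha$, all scores differ by more than $t$. In that case each $\pi_a$ is within $Ke^{-\Lambda t}$ of the indicator that $\pi_w$ plays $a$. By Cauchy–Schwarz,
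$$|J(\theta,w)-\mathbb EY(\pi_w(X))|\le\sqrt2K^2\big(e^{-\Lambda t}+\sqrt{Lt^\alpha}\big).$$
With $t=\Lambda^{-1/2}$ and $\Lambda$ a large enough power of $2/\epsilon$, this is at most $\epsilon$. So $|V(\theta)-V_1^*|\le\epsilon$, and Theorem 3 applies.

For $V_2^*$, let $\Psi$ have rows $(\phi_2(X,a),0)$. No policy has value above $V_2^*$. The parameter $w=(\theta,\sqrt{1-\|\theta\|^2})$ has value at least $V_2^*-(\log K)/\Lambda$. Theorem 3 applies again, with $p=d_2+1$. Rescaling $\epsilon$ and $\delta$ completes the proof. ∎

## D Supporting Lemmas

**Lemma D.1.** *(a) If $\chi$ is 1-sub-Gaussian and $O$ is any random element, then*
$$\mathbb E\|\mathbb E[\chi\mid O]\|^2\le11\,(1+I(\chi;O)).$$
*(b) If $\zeta\sim\mathcal N(0,\operatorname{diag}(\gamma_i))$ is independent of $v$, and $\mathbb Ev_i^2\le2$ for all $i$, then $I(v;v+\zeta)\le\frac12\sum_i\log(1+2/\gamma_i)$.*

*Proof.* For a unit vector $u$, expanding the exponential gives $\mathbb Ee^{\langle\chi,u\rangle^2/(4e)}\le\sum_k2^{-k}=2$. By the Donsker–Varadhan inequality, every law $Q$ satisfies
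$$\langle\mathbb E_Q\chi,u\rangle^2\le4e\big(\mathrm{KL}(Q\,\|\,\mathrm{law}(\chi))+\log2\big).$$
Take $Q$ to be the law of $\chi$ given $O$, maximize over $u$, and average over $O$. This proves (a). Part (b) is the capacity bound for parallel Gaussian channels. ∎

The next lemma is a form of the variance bound of [LKPMB23]. We include a proof because our vectors need not be centered.

**Lemma D.2.** *Let $\xi_1,\dots,\xi_n\in\mathbb R^d$ be i.i.d. with mean $\theta$ and $\mathbb E\xi_i\xi_i^\top\preceq\sigma^2I$. Let $\chi$ be $\Omega$-sub-Gaussian, and let $n\ge k\sqrt d$. Then*
$$\binom nk^{-1}\sum_{|\mathcal I|=k}\mathbb E_\chi\prod_{i\in\mathcal I}\langle\chi,\xi_i\rangle$$
*has mean $\mathbb E\langle\chi,\theta\rangle^k$ and variance at most $(8k\Omega^2\sigma^2)^k\,k\sqrt d/n$.*

*Proof.* Unbiasedness follows from independence. Expand each $\xi_i$ as $\theta+(\xi_i-\theta)$. Terms involving different sets of centered factors are orthogonal, so the variance is at most
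$$\sum_{u=1}^k\binom ku^2\binom nu^{-1}\sigma^{2u}\|T_u\|_F^2,\qquad T_u=\mathbb E\big[\langle\chi,\theta\rangle^{k-u}\chi^{\otimes u}\big].$$
For an independent copy $\chi'$,
$$\|T_u\|_F^2=\mathbb E\big[\langle\chi,\theta\rangle^{k-u}\langle\chi',\theta\rangle^{k-u}\langle\chi,\chi'\rangle^u\big].$$
Since $\|\theta\|\le\sigma$, we have $\|\langle\chi,\theta\rangle\|_{L^{2k}}\le\Omega\sigma\sqrt{2k}$. Conditioning on $\chi'$ and applying Minkowski's inequality to $\|\chi'\|^2$ gives $\|\langle\chi,\chi'\rangle\|_{L^{2k}}\le2k\Omega^2\sqrt d$.

By Hölder's inequality, $\sigma^{2u}\|T_u\|_F^2\le(2k\Omega^2\sigma^2)^kd^{u/2}$. The claim follows from $\binom nu^{-1}\le(k/n)^u$ and $\sum_u\binom ku^2\le4^k$. ∎
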